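# One Identity for the Adaptive Cholesky Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the main theorem of Bartels et al. (2023a), which bounds the expected log-determinant and quadratic term of a Gaussian process marginal likelihood from above and below using a subset of the data. The published proof treats the four inequalities separately. We show that all four can be read off a single matrix identity, obtained by writing the diagonal of the posterior covariance matrix as the whole matrix minus its off-diagonal part. The argument needs only exchangeable data, so it also applies to a randomly shuffled dataset.

## 1 INTRODUCTION

Evaluating the log-marginal likelihood of a Gaussian process on $N$ points by a Cholesky decomposition takes $\mathcal O(N^3)$ operations. The *Adaptive Cholesky Gaussian Process* (ACGP) of Bartels et al. (2023a) stops the decomposition once an upper and a lower estimate of the final value are close. Their main result, Theorem 2, states that the four ingredients of these estimates are valid bounds in conditional expectation. Its proof runs through three auxiliary theorems and twelve lemmas.

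Our starting observation is that all four bounds measure the same thing: the error made by replacing a posterior covariance matrix with its diagonal. One line of algebra gives this error exactly. A diagonal entry of the resulting identity yields three of the bounds, and its quadratic form yields the fourth.

Section 2 derives the textbook formulas we use, Section 3 states the theorem, and Appendix A proves it. Appendix B is not part of the proof. It justifies our reading of the published statement at three places.

## 2 BACKGROUND

We write $y_{:j}=[y_1,\dots,y_j]^\top$, and likewise $X_{:j}$ for the first $j$ inputs. The relation $A\preceq B$ means that $B-A$ is positive semidefinite.

### 2.1 Gaussian Process Regression

Let $(x_1,y_1),\dots,(x_N,y_N)$ be the data, $k$ a positive semidefinite kernel, and $\sigma^2>0$ the noise variance. Put $K_j:=k(X_{:j},X_{:j})+\sigma^2I$. After $j$ observations, the posterior mean and covariance are

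$$
\hat y_j(x):=k(x,X_{:j})K_j^{-1}y_{:j},\qquad
k_j(x,x'):=k(x,x')-k(x,X_{:j})K_j^{-1}k(X_{:j},x').
$$

The log-marginal likelihood is $-\frac12(D_N+Q_N+N\log 2\pi)$, where

$$
D_j:=\log\det K_j,\qquad Q_j:=y_{:j}^\top K_j^{-1}y_{:j}.
$$

Suppose that $s$ points have been processed and $n:=N-s$ remain. For $i,j>s$ define

$$
\begin{aligned}
r_j&:=y_j-\hat y_s(x_j), & v_j&:=k_s(x_j,x_j)+\sigma^2, & c_{ij}&:=k_s(x_i,x_j),\\
e_j&:=y_j-\hat y_{j-1}(x_j), & d_j&:=k_{j-1}(x_j,x_j)+\sigma^2 .
\end{aligned}
$$

Thus $r_j$ and $v_j$ are the prediction error and variance given the processed points, while $e_j$ and $d_j$ use all points before $j$. Let $A_j$ be the matrix indexed by $s+1,\dots,j$ that has the $v$'s on its diagonal and the $c$'s elsewhere.

### 2.2 Background on block elimination

A positive definite matrix factors as

$$
M=\begin{bmatrix}P&C^\top\\ C&R\end{bmatrix}
=\begin{bmatrix}I&0\\ W&I\end{bmatrix}
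\begin{bmatrix}P&0\\ 0&S\end{bmatrix}
\begin{bmatrix}I&W^\top\\ 0&I\end{bmatrix},
\qquad W:=CP^{-1},\quad S:=R-WC^\top .
$$

Hence $\det M=\det P\det S$ and, for $z=(z_1,z_2)$,

$$
z^\top M^{-1}z=z_1^\top P^{-1}z_1+(z_2-Wz_1)^\top S^{-1}(z_2-Wz_1).
$$

Setting $z_1=0$ shows that $S^{-1}$ is the trailing block of $M^{-1}$.

Take $M=K_j$ and $z=y_{:j}$. Splitting after row $j-1$ gives $S=d_j$ and $z_2-Wz_1=e_j$. Splitting after row $s$ gives $S=A_j$ and $z_2-Wz_1=[r_{s+1},\dots,r_j]^\top$. With $r:=[r_{s+1},\dots,r_N]^\top$, it follows that

$$
D_N-D_s=\sum_{j>s}\log d_j,\qquad
Q_N-Q_s=\sum_{j>s}\frac{e_j^2}{d_j}=r^\top A_N^{-1}r. \tag{1}
$$

Both $1/d_j$ and $A_j^{-1}$ are trailing blocks of $K_j^{-1}$, and $K_j\succeq\sigma^2I$. Therefore

$$
(A_j^{-1})_{jj}=1/d_j,\qquad 0\preceq A_j^{-1}\preceq\sigma^{-2}I,\qquad d_j\ge\sigma^2. \tag{2}
$$

### 2.3 Related work

The bounds, Assumption 1 below, and the plan of averaging terms that involve at most two unprocessed points are due to Bartels et al. (2023a). They build on the stopped Cholesky decomposition of Bartels et al. (2023b). Theirs is the only earlier proof we know. It uses a different device for each bound:

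- monotonicity of expected posterior variances, for the upper bound on $D_N$;
- a scalar inequality for logarithms, for the lower bound on $D_N$;
- a scalar inequality for fractions, for the upper bound on $Q_N$;
- a variational inequality, which they take from Kim and Teh (2018), for the lower bound on $Q_N$.

The middle two also rely on a formula for conditioning a posterior kernel a second time.

The identity that replaces these devices is classical. It is a matrix form of the residual expansion behind the conjugate gradient bounds of Gibbs and MacKay (1997) and Artemev et al. (2021, Lemma 3). Related estimates for diagonal entries of an inverse appear in Robinson and Wathen (1992) and Golub and Meurant (1994), and the upper bound on the determinant is Hadamard's inequality.

Dropping the remainder from the identity gives the published argument for the lower bound on $Q_N$. Our contribution is to notice that the same identity, with its remainder kept, also proves the other three bounds.

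## 3 METHODOLOGY

### 3.1 Intuition on the diagonal approximation

Split a positive definite matrix as $A=V+B$, where $V$ is its diagonal. Multiplying out $(A-B)A^{-1}(A-B)$ gives

$$
\boxed{\,VA^{-1}V=V-B+BA^{-1}B.\,} \tag{3}
$$

For $A=A_j$, Equation (2) places the remainder $BA^{-1}B$ between $0$ and $\sigma^{-2}B^2$. The last diagonal entry of the left side is $v_j^2/d_j$, and that of $B$ is zero. So $d_j$ agrees with $v_j$ up to a sum of squared covariances, and by (1) this controls both $D_N$ and $Q_N$.

### 3.2 Bounds on the log-marginal likelihood

Fix an even block size $m$ with $2\le m\le n$. For a term with one index, $\langle\cdot\rangle$ denotes the average over $j=s+1,\dots,s+m$. For a term with two indices, it denotes the average over the pairs $(i,j)=(s+1,s+2),\dots,(s+m-1,s+m)$.

Two of the bounds have a cutoff $p\in\{0,\dots,n\}$, after which they switch to a worst-case estimate. In the notation of Bartels et al. (2023a), $p=\psi-s$.

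#### 3.2.1 Bounds on the log-determinant

With $\mu_D:=\langle\log v_j\rangle$ and $\rho_D:=\langle c_{ij}^2/\sigma^4\rangle$, the bounds are

$$
\mathcal U_D:=D_s+n\mu_D,\qquad
\mathcal L_D(p):=D_s+p\mu_D-\binom p2\rho_D+(n-p)\log\sigma^2 .
$$

#### 3.2.2 Bounds on the quadratic term

With

$$
\mu_Q:=\Big\langle\frac{r_j^2}{v_j}\Big\rangle,\quad
\bar\mu_Q:=\Big\langle\frac{r_j^2}{\sigma^2}\Big\rangle,\quad
\rho_Q:=\Big\langle\frac{r_ir_jc_{ij}}{v_iv_j}\Big\rangle,\quad
\rho'_Q:=\Big\langle\frac{r_j^2c_{ij}^2}{\sigma^4v_j}\Big\rangle,
$$

the bounds are

$$
\mathcal L_Q:=Q_s+n\mu_Q-n(n-1)\max(0,\rho_Q),\qquad
\mathcal U_Q:=Q_s+n\mu_Q+\binom n2\rho'_Q .
$$

The appendix of Bartels et al. (2023a) also considers the variant

$$
\mathcal U_Q(p):=Q_s+p\mu_Q+\binom p2\rho'_Q+(n-p)\bar\mu_Q ,
$$

which equals $\mathcal U_Q$ at $p=n$.

### 3.3 Validity of the bounds

Let $\mathbb E_s$ denote expectation conditional on $X_{:s},y_{:s}$. As in the original, the averages occurring in a bound are understood to have finite conditional expectations. The upper bound on the quadratic term uses the original's assumption that prediction errors do not grow on average.

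**Assumption 1.** For every $j>s$,

$$
\mathbb E_s[f\,e_j^2]\le\mathbb E_s[f\,r_j^2] \tag{4}
$$

holds for the weight $f=1/v_j$ and for the weights $f=c_{ij}^2/(\sigma^4v_j)$ with $s<i<j$.

**Theorem 2.** *Let $(x_1,y_1),\dots,(x_N,y_N)$ be exchangeable, for example independent and identically distributed. Let $p\in\{0,\dots,n\}$ be any measurable function of the first $s$ points.*

*(a) We have*

$$
\mathbb E_s[\mathcal L_D(p)]\le\mathbb E_s[D_N]\le\mathbb E_s[\mathcal U_D]
\qquad\text{and}\qquad
\mathbb E_s[\mathcal L_Q]\le\mathbb E_s[Q_N].
$$

*(b) Under Assumption 1, $\mathbb E_s[Q_N]\le\mathbb E_s[\mathcal U_Q]$.*

*(c) If, in addition, (4) holds for $f=1$, then $\mathbb E_s[Q_N]\le\mathbb E_s[\mathcal U_Q(p)]$.*

The proof is in Appendix A.

### 3.4 Relation to the published statement

The cutoffs of Bartels et al. (2023a) are computed from the preceding block, so they are functions of the first $s$ points. Parts (a) and (b) therefore contain their Theorem 2. Part (c) gives the variant in their appendix (Theorems 9 and 14).

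Their main text differs from their appendix by two misprints. It has $\max$ for $\min$ in the cutoff of $\mathcal L_D$, and its correction term in $\mathcal L_Q$ is four times too small. We use the formulas of their appendix, since the misprinted ones are not valid bounds (Appendix B.1).

The constant weight in (c) is not among those listed in their assumption, but their proof of the variant uses it (Lemma 15). With only the listed weights, the variant is false (Appendix B.2).

Bartels et al. note that the shuffled datasets in their experiments do not satisfy their independence hypothesis. A uniform shuffle is exchangeable, so Theorem 2 applies to it. In that case $D_N$ and $Q_N$ do not depend on the shuffle, and the expected bounds enclose their actual values.

## 4 CONCLUSIONS

The four ACGP bounds follow from one expansion of the posterior covariance matrix around its diagonal. Randomness enters only at the end, through symmetry and, for one bound, through Assumption 1. Like the original theorem, the result concerns expectations at a fixed $s$. It gives no high-probability guarantee at the time the algorithm stops.

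## A PROOF OF THE MAIN THEOREM

**Reading off the identity.** Put $t_j:=\sigma^{-4}\sum_{s<i<j}c_{ij}^2$. Apply (3) to $A=A_j$, and let $b$ be the last column of $B$, so that $\|b\|^2=\sigma^4t_j$. By (2), the last diagonal entry of the identity reads

$$
v_j^2/d_j=v_j+b^\top A_j^{-1}b,\qquad\text{where}\quad 0\le b^\top A_j^{-1}b\le\sigma^2t_j .
$$

Dividing by $v_j\ge\sigma^2$ gives

$$
1\le v_j/d_j\le 1+t_j. \tag{5}
$$

Next apply (3) to $A=A_N$, evaluate the quadratic form at $V^{-1}r$, and drop the nonnegative remainder:

$$
r^\top A_N^{-1}r\ \ge\ \sum_{j>s}\frac{r_j^2}{v_j}-\sum_{i,j>s,\ i\ne j}\frac{r_ir_jc_{ij}}{v_iv_j}. \tag{6}
$$

**Taking expectations.** Permuting the last $n$ points preserves the joint law and fixes the first $s$ points. Hence each term inside an average $\langle\cdot\rangle$ has the same conditional expectation for all $j>s$, or for all distinct $i,j>s$. This common value is also the conditional expectation of the average.

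Equations (1) and (6) now give

$$
\mathbb E_s[Q_N]\ge Q_s+\mathbb E_s[n\mu_Q-n(n-1)\rho_Q]\ge\mathbb E_s[\mathcal L_Q].
$$

Taking logarithms in (5) gives $\log v_j-t_j\le\log d_j\le\log v_j$, and so

$$
\mathbb E_s[\mu_D-(j-s-1)\rho_D]\le\mathbb E_s[\log d_j]\le\mathbb E_s[\mu_D].
$$

Sum these as in (1), treating $p$ as a constant under $\mathbb E_s$. The right inequality gives $\mathcal U_D$. The left inequality for $j\le s+p$, together with $d_j\ge\sigma^2$ for $j>s+p$, gives $\mathcal L_D(p)$, because $0+1+\dots+(p-1)=\binom p2$. This proves (a).

Finally,

$$
\begin{aligned}
\mathbb E_s[e_j^2/d_j]
&\le\mathbb E_s[(1+t_j)\,e_j^2/v_j] &&\text{// by (5)}\\
&\le\mathbb E_s[(1+t_j)\,r_j^2/v_j] &&\text{// by Assumption 1}\\
&=\mathbb E_s[\mu_Q+(j-s-1)\rho'_Q]. &&\text{// by exchangeability}
\end{aligned}
$$

Summing over all $j>s$ proves (b). For (c), use this estimate for $j\le s+p$, and for the remaining $j$ use

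$$
\mathbb E_s[e_j^2/d_j]\le\mathbb E_s[e_j^2/\sigma^2]\le\mathbb E_s[\bar\mu_Q]. \qquad\blacksquare
$$

**Remark 3.** The proof allows averages over any fixed nonempty sets of indices and of pairs of distinct indices. Also, the division before (5) actually gives $v_j/d_j\le1+\sigma^2t_j/v_j$. Part (a) therefore remains true with $\rho_D$ replaced by the smaller $\langle c_{ij}^2/(\sigma^2v_j)\rangle$.

## B EXAMPLES CONCERNING THE STATEMENT

These examples support Section 3.4 only. In both, $\sigma^2=1$ and $m=2$. A tilde marks an average from the preceding block, that is, with $s$ replaced by $s-m$. The published cutoffs are

$$
p_D=\min\Big(n,\Big\lfloor\frac{\tilde\mu_D-\log\sigma^2}{\tilde\rho_D}+\frac12\Big\rfloor\Big),\qquad
p_Q=\min\Big(n,\Big\lfloor\frac{\tilde{\bar\mu}_Q-\tilde\mu_Q}{\tilde\rho'_Q}+\frac12\Big\rfloor\Big).
$$

### B.1 The two misprints

Let $k\equiv1$, $y_j\equiv1$, $N=6$ and $s=4$. Then $D_j=\log(j+1)$, $Q_j=j/(j+1)$, $r_j=c_{ij}=1/5$ and $v_j=6/5$. Assumption 1 holds because the errors $e_j=1/j$ decrease.

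With a quarter of the correction term, $\mathcal L_Q$ would equal

$$
\tfrac45+2\big(\tfrac1{30}-\tfrac1{720}\big)=\tfrac{311}{360}>\tfrac67=Q_6 .
$$

With $\max$ in place of $\min$, the cutoff would be $p_D=\lfloor 9\log\frac43+\frac12\rfloor=3$, and $\mathcal L_D$ would equal

$$
\log5+3\log\tfrac65-\tfrac3{25}>2>\log7=D_6 .
$$

### B.2 The constant weight

Let $N=5$. Draw the inputs independently from seven points $a,b,g,h_1,\dots,h_4$, where $b$ has probability $0.7$ and each other point has probability $0.05$. The output is $\tau$ at $a$, $0$ at $b$, $R$ at $g$, and $1$ at each $h_l$.

The kernel is block diagonal. On $\{a,b\}$ it is $\phi(x)\phi(x')$, with $\phi(a)=\tau$ and $\phi(b)=\tau^2$. The other blocks are single points, with $k(g,g)=1$ and $k(h_l,h_l)=T$. We choose $R$, then $\tau$, then $T$ large.

**Assumption 1 holds for every $s$.** Since $e_{s+1}=r_{s+1}$, we may take $j\ge s+2$, so $s\le3$. Split $\mathbb E_s[f(e_j^2-r_j^2)]$ according to the block containing $x_j$. At a single-point block observed $\ell$ times, the error is $y/(1+\ell k(x,x))$. These blocks therefore contribute at most zero.

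Consider first $f=1/v_j$. The block $g$ contributes at most $-\kappa R^2$ for an absolute constant $\kappa>0$. After $\alpha$ observations of $a$ and $\beta$ of $b$, put $\lambda=1+\alpha\tau^2+\beta\tau^4$ and $w=\alpha\tau^2/\lambda$. The errors at $a$ and $b$ are $\tau(1-w)$ and $-\tau^2w$, and the predictive variance is $1+\phi(x)^2/\lambda$. As $\tau\to\infty$, the contribution of $\{a,b\}$ is bounded above in each of the three possible cases:

1. The first $s$ points contain neither $a$ nor $b$. Then $e_j^2/v_j\le1$.
2. They contain $b$. Then $w=\mathcal O(\tau^{-2})$ from time $s$ on, so $e_j^2-r_j^2=\mathcal O(1)$.
3. They contain $\alpha\ge1$ copies of $a$ and no $b$. Then $v_j=\tau^2/\alpha+\mathcal O(1)$ at $b$. If no $b$ arrives before $j$, then $w=1-\mathcal O(\tau^{-2})$ throughout, and $(e_j^2-r_j^2)/v_j=\mathcal O(1)$. Otherwise this ratio is at most $\tau^2$ at $a$ and equals $-\alpha\tau^2+\mathcal O(1)$ at the more probable point $b$.

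A large $R$, independent of $\tau$ and $T$, therefore ensures (4) for this weight.

Now consider $f=c_{ij}^2/v_j$, allowing also $i=j$ as the original does. The contribution of $\{a,b\}$ does not depend on $T$. Some $h_l$ is absent from the first $s$ points. On the event $x_{s+1}=\dots=x_j=h_l$ we have $f=T^2/(T+1)$, $r_j=1$ and $|e_j|\le1/(T+1)$. This contribution tends to $-\infty$ with $T$. As there are finitely many histories, a large $T$ ensures (4).

**The variant fails.** Take $s=3$ and the history $(h_1,g,g)$, which has positive probability. Then $\tilde{\bar\mu}_Q=R^2$ and $\tilde\mu_Q=\tilde\rho'_Q=R^2/2$, so $p_Q=1$ and

$$
\mathbb E_3[Q_5-\mathcal U_Q(1)]=\mathbb E_3[e_5^2/d_5]-\mathbb E_3[r_5^2].
$$

Uniformly in $T$, we have $\mathbb E_3[r_5^2]=0.05\,\tau^2+\mathcal O(1)$. The event that $(x_4,x_5)$ is $(a,b)$ or $(b,a)$ has probability $0.07$, and on it $e_5^2/d_5=\tau^2+\mathcal O(1)$. The difference is thus at least $0.02\,\tau^2-\mathcal O(1)$, which is positive for large $\tau$.
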